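# A memory threshold for learning AC⁰[p] over unknown sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnendyk, Carmosino, Kolokolova, Ramyaa and Sabin (2021) learn $\mathsf{AC}^0[p]$ with membership queries over a given product distribution by inverting its sampler. They ask about removing the learner's dependence on the distribution. A product distribution is a source with no memory. We determine how much hidden memory an *unknown* source may have before subexponential-time learning becomes impossible.

- A single algorithm query-learns $\mathsf{AC}^0[p]$ in time $2^{n^{o(1)}}$ over every source with $n^{o(1)}$ bits of memory, including every hidden Markov model with polynomially many states. With polylogarithmically many states, quasipolynomial time suffices. Both results are unconditional.
- If learning parity with noise is subexponentially hard, then $n^{\Omega(1)}$ bits of memory force time $2^{n^{\Omega(1)}}$. Without membership queries, constant memory already does.

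## 1 Introduction

A learner is seldom told how its data were produced. Yet the fast algorithms for learning $\mathsf{AC}^0[p]$, the class of constant-depth circuits with gates that count modulo a prime $p$, rely on such knowledge. Carmosino et al. (2016) assume that inputs are uniform. Binnendyk et al. (2021) assume a sampler that lies in the concept class and whose coins can be resampled from its output, and they construct one for product distributions.

Binnendyk et al. close by pointing to the order of quantifiers. They have a learner for each distribution, whereas PAC learning asks for one learner that serves them all. For product distributions the difference is minor, since the biases can be estimated. It becomes serious once the source has any memory, because estimating the probabilities of a two-state source is already as hard as learning parity with noise (LPN) (Kearns et al., 1994).

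We ask how far the $\mathsf{AC}^0[p]$ theorem extends with the quantifiers in the PAC order. A source of *width* $w$, or *space* $\log w$, emits $n$ bits one at a time while moving among $w$ hidden states. Width 1 gives the product distributions, and space $n$ gives all distributions.

**Theorem 1 (Threshold).** *Assume that LPN over $\mathbb F_p$ is subexponentially hard, and let $s(n)\le n$. Polynomial-size $\mathsf{AC}^0[p]$ is query-learnable over unknown sources of space $s(n)$, to inverse-polynomial error in time $2^{n^{o(1)}}$, if and only if $s(n)\le n^{o(1)}$.*

The "if" direction is our main contribution and needs no assumption. Throughout, $p$ and the circuit depth $d$ are fixed, and implied constants may depend on them.

**Theorem 2 (Small Space).** *There is a constant $c$ with the following property. Let $L=\lceil\log(3Sw/\varepsilon)\rceil$, and let $j\ge1$ be an integer with $L^{c^j}\le n^{1/j}$. Circuits of size $S$ are query-learnable to error $\varepsilon$ over unknown sources of width $w$ in time $2^{n^{O(1/j)}}$.*

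If $L=n^{o(1)}$, we may let $j\to\infty$. For polynomial $S$, $w$ and $1/\varepsilon$, the time is $2^{n^{O(1/\log\log n)}}$. We know of no earlier $2^{n^{o(1)}}$ bound even for arbitrary sources of constant width. A second algorithm recovers the quasipolynomial time of Binnendyk et al. up to polylogarithmic width.

**Theorem 3 (Few States).** *The same learning problem can be solved in time $2^{(w\log(S/\varepsilon))^{O(1)}}$.*

The other side of the threshold combines standard cryptographic tools.

**Theorem 4 (Lower Bounds).** *Under the same LPN assumption, there are a constant $c_0>0$, a depth and a polynomial size bound for which the following hold, with error $1/10$ and for all large $n$.*

1. *No learner for unknown sources of space $s$ runs in time $2^{s^{c_0}}$, even with membership queries, when $(\log n)^{1/c_0}\le s\le n$.*
2. *For some constant $w$, no learner for unknown sources of width $w$ runs in time $2^{n^{c_0}}$ using random examples alone.*

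### 1.1 Our Approach

Neither algorithm recovers or inverts the true source.

**(1) Small space.** Cut the input into $\ell$ blocks, and let $\beta$ be the product of the block marginals. Given the hidden states at the cuts, the blocks are independent, and each typically has density at most some $B$ relative to its marginal. We cannot tell which of these products produced a sample, so we find one hypothesis that is accurate on *every* such product.

Learning to error $\varepsilon B^{-\ell}$ over $\beta$ would achieve this, but that accuracy is too expensive for Razborov–Smolensky approximation. We show that it suffices to learn restrictions of the target to $m$ blocks with error $\eta$, where $m$ and $\log(1/\eta)$ are only *polylogarithmic* in $\ell$. Those restrictions are much shorter instances of the original problem, so we can recurse.

**(2) Few states.** We keep an explicit automaton as a stand-in for the source and learn over it with a distributional inverter. If the hypothesis fails on real samples, its errors give a better next-bit predictor for the source. We compress that predictor into a new automaton, whose width bound does not grow from round to round, and repeat.

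### 1.2 Related Work

**Learning constant-depth circuits.** Indirect learning goes back to Furst, Jackson and Smith (1991). Goldberg, Nanashima and Oliveira (2026) survey its use for $\mathsf{AC}^0[p]$. Chandrasekaran et al. (2026) and Feng et al. (2026) learn $\mathsf{AC}^0$ from random examples over graphical models that satisfy mixing conditions. They use low-degree real approximation, which is unavailable for modular gates. We need queries but no mixing condition.

**Unknown distributions.** The closest result in spirit is that of Blanc, Lange, Strassle and Tan (2025), who also avoid learning the distribution. They lift learners to distributions that a depth-$k$ decision tree splits into easy pieces, at cost $n^{O(k)}$. Even $n/2$ independent pairs of equal random bits need depth $n/2$ to split into products. Goldberg and Kabanets (2023) handle unknown samplable distributions under an unproved easiness assumption.

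**Hidden Markov models.** Kakade et al. (2023) and Liu and Moitra (2024) get around the LPN obstacle by making conditional queries to the *source*. Our learners see only independent samples from the source, and their queries go to the target.

**Borrowed techniques.** Lemma 6 combines a rank argument in the style of Razborov (1987) with the closure bound of Nie and Wang (2015). Lemma 7 adapts the use of Nisan–Wigderson designs by Carmosino et al. The potential in Lemma 8 is of the kind used in regularity arguments (Trevisan, Tulsiani and Vadhan, 2009). Patching a hypothesis on a subpopulation comes from multi-group learning (Tosh and Hsu, 2022; Globus-Harris, Kearns and Roth, 2022). The new issue here is to find that subpopulation, and describe it without queries, from learners for a few blocks. Section 5 improves a model using a distinguisher, as do Alvarez-Melis, Garg and Kalai (2022), and uses value vectors familiar from partially observable control.

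## 2 Preliminaries

We write $\log$ for the binary logarithm and $\mu(h\ne f)$ for $\Pr_{x\sim\mu}[h(x)\ne f(x)]$.

### 2.1 Sources & Learning Model

**Definition (Small-Space Source; Kamp et al., 2006).** A source of width $w$ starts in a fixed state $Z_0\in[w]$. For $t=1,\dots,n$, it draws $(x_t,Z_t)\in\{0,1\}\times[w]$ from a law that depends only on $t$ and $Z_{t-1}$. It outputs $x$. The transition probabilities are arbitrary.

**Definition (Query Learning over Unknown Sources).** The learner receives $n,S,w,\varepsilon$, independent samples from a width-$w$ source $\mu$, and membership queries to a function $f$ with a depth-$d$ circuit of size at most $S$. We assume $S\ge n$ and $\varepsilon\le1/2$. With probability at least $2/3$, the learner must output a Boolean circuit $h$, without oracle gates, such that $\mu(h\ne f)\le\varepsilon$.

### 2.2 Polynomial Approximation

**Lemma 5 (Razborov, 1987; Smolensky, 1987).** *For every such $f$, every input distribution and every $\eta\in(0,1/2)$, some polynomial over $\mathbb F_p$ of degree $O(\log(S/\eta))^d$ agrees with $f$ with probability at least $1-\eta$.*

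### 2.3 Learning Parity with Noise

An LPN sample with secret $r\in\mathbb F_p^k$ is a pair $(a,\langle a,r\rangle+e)$. Here $a$ is uniform, and $e$ is zero with probability $9/10$ and a uniform nonzero element otherwise. *Subexponential hardness* means that, for some $\kappa>0$ and all large $k$, no circuit of size $2^{k^\kappa}$ distinguishes samples with a common uniform secret from uniform pairs with advantage $2^{-k^\kappa}$. The circuit may read as many samples as its size allows. Only Section 6 uses this assumption.

## 3 Learning Over All Bounded Products Reduces to Learning a Few Blocks

Split the input into $\ell\ge2$ blocks, where $\ell$ is a power of two. Suppose we can sample a product $\beta=\beta_1\times\dots\times\beta_\ell$ of arbitrary distributions on the blocks. A product $\pi$ over the same blocks is **$R$-bounded** if $\pi_i\le R\beta_i$ pointwise for every $i$.

An **$(m,\eta)$-subroutine** takes a set $J$ of at most $m$ blocks and values $y$ for the other blocks. It returns a circuit whose expected error against $f(\cdot,y)$ over $\beta_J=\prod_{i\in J}\beta_i$ is at most $\eta$. Each call uses fresh randomness.

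We first learn over one bounded product that we can sample. We then search for a product on which the current hypothesis fails, and finally combine the two.

### 3.1 Learning over one product

**Lemma 6 (Filling One Erasure).** *There is a constant $C$ such that, for $D\ge1$ and $k\ge CD^2$, an algorithm running in time $p^{O(k)}$ does the following. Given $z_0$ and the values of $F:\mathbb F_p^k\to\mathbb F_p$ at all other points, it guesses $F(z_0)$. If $F$ differs from a polynomial of degree at most $D$ on a set $E$, the guess is wrong for at most $4|E|$ points $z_0$.*

*Proof.* Let $r$ be the largest integer with $2r+D<k(p-1)$. Let $v(z)$ list the values at $z$ of the $H$ monomials with individual degrees below $p$ and total degree at most $r$. The ratio $H/p^k$ is the probability that $k$ uniform digits in $\{0,\dots,p-1\}$ sum to at most $r$. Since $r$ is within $D/2+1$ of the mean, the Berry–Esseen theorem gives $H\ge p^k/4$ for large enough $C$.

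Put $M(F)=\sum_zF(z)v(z)v(z)^{\mathsf T}$. The algorithm guesses a value at $z_0$ that minimizes the rank of this matrix.

A polynomial of degree below $k(p-1)$ sums to zero over $\mathbb F_p^k$. Hence $M$ vanishes on polynomials of degree at most $D$, and the rows and columns of $M(F)$ lie in $V=\operatorname{span}\{v(z):z\in E\}$. If $v(z_0)\notin V$, any change to $F(z_0)$ raises the rank by one, so the guess is right.

It remains to bound $E'=\{z:v(z)\in V\}$. The monomials are independent as functions, so some set $I$ of $H$ points has independent vectors $v(z)$. Translation preserves the span of the monomials, so every translate of $I$ has the same property. Each translate therefore meets $E'$ in at most $\dim V\le|E|$ points. Averaging over translates gives $H|E'|/p^k\le|E|$. ∎

**Lemma 7 (One Product Reduces to a Few Blocks).** *Given $\tau\in(0,1/2)$ and samples from an $R$-bounded product $\pi$, we can build a circuit $g$ with $\mathbb E\,\pi(g\ne f)\le\tau$. It suffices to have an $(m,\eta)$-subroutine with*
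$$m=(\log(S\ell/\tau))^{O(1)},\qquad \eta=\tfrac12\tau(p\ell R)^{-m}.$$
*The time is polynomial in $n$, $\ell^m$ and the time of the subroutine.*

*Proof.* Let $q=p^b$ be the least power of $p$ that is at least $\ell$, and fix distinct $\alpha_1,\dots,\alpha_\ell\in\mathbb F_q$. Identify $\mathbb F_p^{mb}$ linearly with the univariate polynomials $z$ over $\mathbb F_q$ of degree below $m$. Draw independent entries $Y_i(\alpha)\sim\pi_i$ for $i\in[\ell]$ and $\alpha\in\mathbb F_q$, and put
$$Y[z]=\big(Y_1(z(\alpha_1)),\dots,Y_\ell(z(\alpha_\ell))\big).$$

For fixed $Y$, each bit of $Y[z]$ is a function of $b$ linear forms in $z$, so it has degree at most $b(p-1)$. Apply Lemma 5 to the law of $Y[z]$ for uniform $z$. The function $z\mapsto f(Y[z])$ is then $\tau/8$-close to a polynomial of degree $D=b\cdot O(\log(S/\tau))^d$. This bound does not depend on $m$, so we may set $m=\lceil CD^2\rceil$.

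Choose $z_0$ uniformly. For an input $x$, let $Y^x$ be the table with each entry $Y_i(z_0(\alpha_i))$ overwritten by the block $x_i$. Then $Y^x[z_0]=x$. Any other $z$ agrees with $z_0$ at fewer than $m$ points, so $x\mapsto f(Y^x[z])$ is a restriction of $f$ to fewer than $m$ blocks. Learn each of these restrictions with the subroutine. The circuit $g$ feeds their predictions to Lemma 6 and outputs 1 exactly when the guess is 1.

For $x\sim\pi$, the table $Y^x$ is independent of $z_0$. With exact values, the guess would therefore be wrong with probability at most $\tau/2$. Each of the fewer than $q^m$ predictions is wrong with probability at most $R^m\eta$, which adds at most $\tau/2$. ∎

### 3.2 Finding a product on which the hypothesis fails

Let $B\ge8\ell$ be a power of two. A **weighting** $\rho$ assigns to each block $i$ a function $\rho_i$ of that block with values in $[1/B,B]$. It defines a product $\pi^\rho$ by $\pi_i^\rho\propto\rho_i\beta_i$. This product is $B^2$-bounded, and each factor can be sampled by rejection with acceptance probability at least $B^{-2}$. Set
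$$\lambda=\frac1{3\log B},\quad \tau=\frac12\Big(\frac{\varepsilon}{12}\Big)^{1/\lambda},\quad \delta=\frac1{16\ell},\quad \zeta=\frac{\delta\tau}{2B},\quad N=\lceil\zeta^{-2}\rceil,\quad t_0=\Big\lceil\frac{4\ell\ln B}{\delta^2}\Big\rceil+1.$$
Both $\log(1/\tau)$ and $\log(1/\zeta)$ are $O(\log^2(B/\varepsilon))$.

The procedure $\mathtt{Search}(h)$ uses a $(1,\zeta)$-subroutine. It starts from $\rho\equiv1$, picks $t\in\{0,\dots,t_0\}$ uniformly, and returns $\rho$ after $t$ repetitions of the following step.

1. Choose $i\in[\ell]$, $r\in\{0,\dots,N\}$ and $\sigma\in\{\pm1\}$ uniformly.
2. Draw a prefix $a\sim\beta_{<i}$ and independent suffixes $y_1,\dots,y_N\sim\pi^\rho_{>i}$.
3. For each $k$, learn a circuit $f_k$ for $u\mapsto f(a,u,y_k)$. Let $K(u)=|\{k:h(a,u,y_k)\ne f_k(u)\}|$.
4. Multiply $\rho_i(u)$ by $1+\sigma\delta/2$ wherever $K(u)\ge r$, and clip to $[1/B,B]$.

The resulting weights can be evaluated without querying $f$.

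**Lemma 8 (Hidden Failures Can Be Made Explicit).** *Suppose $\pi^*(h\ne f)\ge\varepsilon$ for some $B$-bounded product $\pi^*$. With probability at least $2^{-(\ell\log(B/\varepsilon))^{O(1)}}$, $\mathtt{Search}(h)$ returns a weighting with $\pi^\rho(h\ne f)>\tau$.*

*Proof.* Let $T=\{x:h(x)\ne f(x)\}$. Replace each $\pi_i^*$ by $(1-1/B)\pi_i^*+\beta_i/B$. Now $\pi^*(T)\ge\varepsilon/2$, and the densities $\rho_i^*=\pi_i^*/\beta_i$ lie in $[1/B,B]$. Consider the potential
$$\Psi=\sum_i\mathbb E_{\beta_i}\big[\rho_i^*\ln(\rho_i^*/\rho_i)-\rho_i^*+\rho_i\big].$$
It is nonnegative and initially at most $\ell\ln B$. Call a step *useful* if
$$\sigma\,\mathbb E_{\beta_i}\big[(\rho_i^*-\rho_i)\mathbf 1\{K\ge r\}\big]\ge\delta.$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the multiplication in a useful step lowers $\Psi$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$. Clipping moves $\rho_i$ toward $\rho_i^*$ and cannot raise $\Psi$. So the first $t_0$ steps cannot all be useful.

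We claim that whenever $\pi^\rho(T)\le\tau$, the next step is useful with probability at least
$$\gamma_0=\frac{\varepsilon B^{-\ell}}{96\ell^2(N+1)}.$$
Given the claim, a weighting with $\pi^\rho(T)>\tau$ appears within $t_0$ steps with probability at least $\gamma_0^{t_0}$. The independent choice of $t$ selects the first such weighting with probability $1/(t_0+1)$, and the lemma follows.

To prove the claim, write $\pi=\pi^\rho$. If $|\mathbb E_{\beta_i}\rho_i-1|\ge\delta$ for some $i$, then choosing this $i$, $r=0$ and the right sign is useful. So assume that all these means are within $\delta$ of 1. In particular, $\pi_i^*\le2B^2\pi_i$.

*Some prefix separates $\pi^*$ from $\pi$.* For a prefix $a$ of $i$ blocks, let
$$V(a)=\tau+\Pr_{y\sim\pi_{>i}}[(a,y)\in T].$$
Call a prefix $a$ of $i-1$ blocks *revealing* if
$$\mathbb E_{u\sim\pi_i^*}V(a,u)^\lambda>(1+1/\ell)V(a)^\lambda,$$
and let $P_i$ be the $\pi^*$-probability of such prefixes. The quantities $\Phi_i=\mathbb E_{x\sim\pi^*}V(x_{\le i})^\lambda$ satisfy
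$$\Phi_0\le(2\tau)^\lambda=\varepsilon/12,\qquad \Phi_i\le(1+1/\ell)\Phi_{i-1}+2P_i,\qquad \Phi_\ell\ge\varepsilon/2.$$
Thus $\varepsilon/2\le3(\varepsilon/12+2\sum_iP_i)$, and some $i$ has $P_i\ge\varepsilon/(24\ell)$. The step chooses this $i$ and draws a revealing prefix from $\beta_{<i}$ with probability at least $\varepsilon B^{-\ell}/(24\ell^2)$. Fix such $i$ and $a$.

*A revealing prefix gives a bounded test.* Put $W(u)=V(a,u)$, $\theta=B^3V(a)$ and $\varphi(v)=\min(v/\theta,1)^\lambda$. We have $\mathbb E_{\pi_i}W=V(a)$ and $(V(a)/\theta)^\lambda=1/2$. Jensen's inequality gives $\mathbb E_{\pi_i}\varphi(W)\le1/2$. On the other hand, $\varphi(v)\ge(v/\theta)^\lambda-v/\theta$ for all $v\ge0$, so
$$\mathbb E_{\pi_i^*}\varphi(W)\ge\frac{1+1/\ell}2-\frac{2B^2V(a)}\theta\ge\frac12+4\delta.$$
As $\mathbb E_{\beta_i}\rho_i\le1+\delta$, we obtain
$$\mathbb E_{\beta_i}[(\rho_i^*-\rho_i)\varphi(W)]\ge3\delta.$$

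*The test survives approximation.* Let $\widehat W=\tau+K/N$. Over the suffixes and the subroutine calls, the expectation of $\mathbb E_{\beta_i}|\widehat W-W|$ is at most $N^{-1/2}+\zeta\le2\zeta$. So with probability at least $1/2$, this distance is at most $4\zeta$. The function $\varphi$ is $(1/\tau)$-Lipschitz on $[\tau,\infty)$, and $|\rho_i^*-\rho_i|\le B$. In that event,
$$\mathbb E_{\beta_i}[(\rho_i^*-\rho_i)\varphi(\widehat W)]\ge3\delta-4\zeta B/\tau=\delta.$$

Finally, $\varphi(\widehat W)$ is a nondecreasing function of $K$ with values in $[0,1]$. It is therefore a combination of the indicators $\mathbf 1\{K\ge r\}$ with nonnegative coefficients of sum at most 1. Hence some $r$ is useful with $\sigma=+1$. The step picks this pair with probability $1/(2(N+1))$, which proves the claim. ∎

### 3.3 Patching

**Lemma 9 (All Bounded Products at Once).** *Let $L\ge\log(SB/\varepsilon)$. There are $m=L^{O(1)}$ and $\eta=2^{-L^{O(1)}}$ with the following property. Given an $(m,\eta)$-subroutine running in time $t$, we can output a circuit $h$ in time $t^{O(1)}2^{(\ell L)^{O(1)}}$ such that, with probability at least $1-\varepsilon$,*
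$$\pi^*(h\ne f)<\varepsilon\quad\text{for every $B$-bounded product }\pi^*.$$

*Proof.* Start with $h\equiv0$. A *trial* runs $\mathtt{Search}(h)$ to get $\rho$, and then applies Lemma 7 to $\pi^\rho$, with $R=B^2$ and error $\tau/4$, to get $g$. The stated $m$ and $\eta$ suffice for both. Let
$$\omega(x)=\prod_i\frac{\rho_i(x_i)}B\in[B^{-2\ell},1].$$
The trial draws $\xi\in(0,1]$ uniformly and proposes the hypothesis $h'$ that equals $g$ where $\omega\ge\xi$ and $h$ elsewhere. The values of $\omega$ are dyadic with $(\ell L)^{O(1)}$ bits, so $\xi$ needs only that precision.

*Progress.* Define the gain as $\beta(h\ne f)-\beta(h'\ne f)$. Suppose $h$ violates the conclusion. By Lemma 8 and Markov's inequality, with probability $2^{-(\ell L)^{O(1)}}$ we have both $\pi^\rho(h\ne f)>\tau$ and $\pi^\rho(g\ne f)\le\tau/2$. The expected gain over $\xi$ is then
$$\mathbb E_\beta[\omega]\cdot\big(\pi^\rho(h\ne f)-\pi^\rho(g\ne f)\big)\ge2\Delta,\qquad\text{where }\Delta=B^{-2\ell}\tau/4.$$
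A gain never exceeds 1, so it is at least $\Delta$ with probability at least $\Delta$. Altogether, a trial gains at least $\Delta$ with probability at least some $\gamma_1=2^{-(\ell L)^{O(1)}}$. This remains true, with $\gamma_1$ halved, if we abandon any trial in which rejection sampling exceeds $2^{(\ell L)^{O(1)}}$ attempts.

Estimate each gain to within $\Delta/4$ from fresh samples and queries, and accept $h'$ if the estimate is at least $\Delta/2$. Stop after $\lceil\gamma_1^{-1}\ln(10/(\Delta\varepsilon))\rceil$ consecutive rejections. With accurate estimates, each acceptance gains at least $\Delta/4$, so there are at most $4/\Delta$ acceptances; we halt if there are more. The probability of stopping at a violating $h$ is then at most $\varepsilon/2$. We use enough samples that all estimates are accurate except with probability $\varepsilon/2$.

*Size.* The hypothesis is a decision list of rules $(\rho,\xi,g)$. Each weighting refers to the earlier hypothesis many times, so its evaluation must share work. For a value $u$ of block $i$, compute the weights $\rho_i(u)$ of all rules in order of creation. A reference to an earlier $h(a,u,y_k)$ needs three things:

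- the earlier weights at $u$, which have already been computed;
- the earlier weights at the blocks of $a$ and $y_k$, which are constants computed in the same way during training and stored;
- the earlier circuits $g$, which contain no reference to $h$.

The cost is thus polynomial in $n$, $N$, $t_0$, the number of rules and the sizes of the circuits $f_k$ and $g$. This gives the stated time bound. ∎

## 4 Small Space ⟹ Query-Learning in Subexponential Time

Two properties of small-space sources let us apply Lemma 9 recursively.

**Lemma 10 (Cutting a Source).** *Cut a width-$w$ source $\mu$ into $\ell$ intervals with marginals $\beta_i$.*

1. *Apart from mass at most $\ell w^2/B$, the source $\mu$ is a mixture of $B$-bounded products.*
2. *Every $\beta_J$ is a width-$w$ source and can be sampled using $|J|$ samples from $\mu$.*

*Proof.* Condition on the hidden states at the endpoints of all intervals. The blocks become independent, and block $i$ has its law conditioned on its own two endpoint states. If that pair of states has probability at least $1/B$, this law is at most $B\beta_i$. The rarer pairs have total probability at most $\ell w^2/B$.

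For the second part, take each block from a separate sample. The result is a width-$w$ source that ignores its current state at the first position $t$ of each block and draws $(x_t,Z_t)$ from its marginal law. ∎

*Proof of Theorem 2.* Put $A=n^{1/j}$, and fix a power of two $\ell\in[2A^2,4A^2)$. We describe a learner with *expected* error $\varepsilon'=2^{-L'}$ for targets on $n'\le n$ variables, for any $L'\ge L$. Let $\mathrm{Time}(n',L')$ bound its running time. The parameters $S$, $w$ and $\ell$ stay fixed throughout.

If $n'\le\ell$, query the whole truth table. Otherwise, cut the input into $\ell$ intervals of length at most $2n'/\ell$. Let $B$ be the least power of two that is at least $8\ell w^2/\varepsilon'$, and apply Lemma 9 with error $\varepsilon'/3$. By Lemma 10(1), the expected error over the source is at most
$$\varepsilon'/8+\varepsilon'/3+\varepsilon'/3<\varepsilon'.$$

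Restrictions of $f$ still have size $S$ and depth $d$. By Lemma 10(2), the subroutine can therefore be this same learner. Since $\log(SB/\varepsilon')=O(L')$, there is a constant $c\ge2$ such that
$$\mathrm{Time}(n',L')\le\mathrm{Time}\big(2(L')^cn'/\ell,\ (L')^c\big)^c\cdot2^{(\ell L')^c}.$$

Start from $(n,L)$. During the first $j$ levels we have $(L')^c\le L^{c^j}\le A$, so each level divides the number of variables by at least $A$. The recursion thus ends within $j$ levels. Using $j+1\le c^j\le A$, we get
$$\log\mathrm{Time}(n,L)\le(j+1)c^j\cdot O((\ell A)^c)=n^{O(1/j)}.$$
The expected error is at most $2^{-L}\le\varepsilon/3$, and Markov's inequality finishes the proof. ∎

## 5 Few States ⟹ Query-Learning in Quasipolynomial Time

In this section, let $\delta=\varepsilon/(100n)$, and let $\gamma$ be the largest power of two that is at most $\delta/8$. A **predictor** $P$ assigns to each prefix a probability in $\{\gamma,2\gamma,\dots,1-\gamma\}$ that the next bit is 1. It defines a distribution on $\{0,1\}^n$ and has loss
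$$\mathcal L(P)=\mathbb E_{x\sim\mu}\ln(1/P(x))\ge0.$$
A **model of width $W$** is a predictor given by an explicit layered deterministic automaton with at most $W$ states per layer. Each state carries its prediction.

We begin with the indirect method of Binnendyk et al.

**Lemma 11 (Learning over a Given Model).** *Given a model $\nu$ of width $W$, we can find $h$ with $\nu(h\ne f)\le\varepsilon/10$, with high probability, in time $2^{(\log(SW/\varepsilon))^{O(1)}}$.*

*Proof.* The $n$ edges traversed by $\nu$ form a Markov chain with at most $2W$ values per step. Sample the middle edge first. Then recursively sample the middle edge of each remaining interval, conditioned on the edges that border it.

Each choice uses $b=O(\log(nW/\varepsilon))$ fresh seed bits. We split their range into intervals whose lengths approximate the conditional probabilities, giving impossible edges empty intervals. The resulting sampler $G$ is within $\varepsilon/100$ of $\nu$ in total variation. Each output bit depends on $O(b\log n)$ seed bits, so $f\circ G$ has constant depth and size $S\,2^{O(b\log n)}$.

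The automaton is deterministic, so an output $x$ determines its path. Hence $G^{-1}(x)$ is a product of known intervals, and an inverter $I$ can sample from it with exponentially small statistical error.

Carmosino et al. learn $\mathsf{AC}^0[p]$ with queries over the uniform distribution in time quasipolynomial in the circuit size and inverse error. Use their algorithm to find $g$ within $\varepsilon/100$ of $f\circ G$. The randomized hypothesis $g\circ I$ then has error at most $3\varepsilon/100$ over $\nu$. Fix its coins at random, test it over $\nu$, and repeat if necessary. ∎

**Lemma 12 (Compressing a Predictor).** *Suppose we have samples from a width-$w$ source and oracle access to any predictor $P$. With high probability, we can build a model $\nu$ of width $W=(n/\varepsilon)^{O(w)}$ with $\mathcal L(\nu)\le\mathcal L(P)+\varepsilon/20$, in time $W^{O(1)}$.*

*Proof.* Let $H=n\ln(1/\gamma)$, $W_0=\lceil H/\delta\rceil^w$ and $W=16W_0^2$. Write $\Lambda(u,v)=\ln(1/P(v\mid u))\in[0,H]$ for the loss on a suffix $v$ after the prefix $u$. States in layer $t$ will be strings of length $t$, and state $u$ will predict as $P$ does after $u$. Layer 0 contains the empty string.

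Suppose the layers through $t-1$ are built. Let $U$ be the set of one-bit extensions of the states in layer $t-1$, so that $|U|\le2W$. Let $e(x)\in U$ be the state reached on $x_{<t}$, followed by $x_t$. For $u,u'\in U$, define
$$M(u,u')=\mathbb E_{x\sim\mu}\Big[\mathbf 1\{e(x)=u\}\big(\Lambda(u',x_{>t})-\Lambda(u,x_{>t})-\delta\big)\Big].$$
Estimate every entry to within $\delta/W$. Say that $u'$ *covers* $u$ if the estimate is at most $\delta/W$.

A small cover exists. Let $\alpha_u(z)=\mathbb E[\Lambda(u,x_{>t})\mid Z_t=z]$, taken as zero for unreachable $z$. The past and future are independent given $Z_t$, so
$$M(u,u')=\sum_z\Pr[e(x)=u,\ Z_t=z]\,\big(\alpha_{u'}(z)-\alpha_u(z)-\delta\big).$$
Partition $[0,H]^w$ into $W_0$ cubes of side at most $\delta$. If $\alpha_u$ and $\alpha_{u'}$ lie in the same cube, then $M(u,u')\le0$ and $u'$ covers $u$. Thus at most $W_0$ strings cover $U$, and greedy set cover finds a cover of size at most $W_0(1+\ln(2W))\le W$.

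Make this cover layer $t$, and send each edge $u\in U$ to a state that covers it. Consider the hybrid predictor that follows the automaton through the layers built so far and then runs $P$ from the current state's string. The new layer raises its loss by at most $\delta+2W\cdot2\delta/W=5\delta$. Over all layers, the increase is at most $5n\delta=\varepsilon/20$. ∎

*Proof of Theorem 3.* Start with the uniform model $\nu$, whose loss is $n\ln2$. In each round, obtain $h$ from Lemma 11 and estimate $\mu(h\ne f)$ to within $\varepsilon/4$. Output $h$ if the estimate is at most $3\varepsilon/4$.

Otherwise $\mu(h\ne f)\ge\varepsilon/2$. Let $Q(x)\propto\nu(x)2^{\mathbf 1\{h(x)\ne f(x)\}}$. Then
$$\mathcal L(Q)=\mathcal L(\nu)-\mu(h\ne f)\ln2+\ln\big(1+\nu(h\ne f)\big)\le\mathcal L(\nu)-\varepsilon/5.$$

We can estimate $Q(1\mid u)$ to within $\gamma$ by sampling continuations from $\nu$ and querying $f$, since the reweighting factor lies in $[1,2]$. With polynomially many samples, a union bound shows that one random choice of coins works for all prefixes $u$. Fix those coins.

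Mix each estimate with a fair coin, giving the coin weight $\delta$, and round to the nearest multiple of $\gamma$. This defines a predictor with $P(b\mid u)\ge(1-\delta)Q(b\mid u)$ for both bits $b$. Hence $\mathcal L(P)\le\mathcal L(Q)+\varepsilon/50$.

Lemma 12 turns $P$ into the next model. Its loss is below that of $\nu$ by at least $\varepsilon/5-\varepsilon/50-\varepsilon/20>\varepsilon/10$. So there are $O(n/\varepsilon)$ rounds, all with the same width bound $W=(n/\varepsilon)^{O(w)}$. Amplifying each randomized step makes the total failure probability at most $1/3$. ∎

## 6 Neither the Space Bound Nor the Queries Can Be Dropped

We use the usual private-key encryption scheme based on LPN. The signature technique of Angluin and Kharitonov (1995) then makes membership queries useless.

*Proof of Theorem 4.* To encrypt a bit $b$ under a key $r\in\mathbb F_p^k$, output $k$ independent pairs
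$$(a_i,y_i)=(a_i,\langle a_i,r\rangle+e_i+b),$$
with field elements written in binary. The test $y_i\ne\langle a_i,r\rangle$ is in $\mathsf{AC}^0[p]$. It holds with probability $1/10$ if $b=0$, and at least $9/10$ if $b=1$.

Polynomial-size $\mathsf{AC}^0$ circuits can separate strings of weight at most $k/4$ from strings of weight at least $3k/4$ (Ajtai, 1983). So a circuit $D_r\in\mathsf{AC}^0[p]$ of fixed depth and size $k^{O(1)}$ decrypts with error $2^{-\Omega(k)}$.

*Part 2.* An encryption of a uniform bit is a constant-width source. The source remembers only $b$, a partial inner product and the field element it is currently writing. Take $k=\Theta(\sqrt n)$ and pad with zeros.

Suppose a learner runs in time $t\le2^{n^{c_0}}$. Given pairs that are either LPN samples or uniform, use them to encrypt random bits, and give the learner these ciphertexts labelled by their plaintexts. Then test whether its hypothesis predicts the plaintext of one fresh ciphertext.

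With LPN samples, all labels agree with $D_r$ except with probability $(t+1)2^{-\Omega(k)}$. The test therefore succeeds with probability at least $\frac23\cdot\frac9{10}-o(1)=0.6-o(1)$. With uniform pairs, it succeeds with probability exactly $1/2$. For small enough $c_0$, this contradicts the assumption.

*Part 1.* The assumption makes decoding random linear codes a subexponentially secure one-way function. By Rompel (1990), there is then a signature scheme, running in time $k^{O(1)}$, that is existentially unforgeable under chosen-message attacks of size $2^{k^{\Omega(1)}}$.

An example now consists of an encryption $C$ of a uniform bit, a signature on $C$, and all wire values of the verification circuit on this pair. A polynomial-size CNF checks that the wire values are consistent and accepting. The target is the conjunction of this CNF with $D_r(C)$.

Choose $k=s^{\Omega(1)}$ so that an example has at most $s$ bits, and pad it with zeros to length $n$. This source has space at most $s$, since it can remember the entire unpadded example.

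Repeat the reduction above, now generating the signing key ourselves. Answer a membership query with 0 unless it passes the CNF and its ciphertext occurred in an earlier example. In that case, answer with that example's label.

With LPN samples and no decryption error, the first incorrect answer would exhibit a valid signature on a new message. A forger can choose $r$ itself and run this experiment with its signing oracle. So this event has probability $o(1)$ when $t\le2^{s^{c_0}}$ and $c_0$ is small enough. The two success probabilities are again at least $0.6-o(1)$ and exactly $1/2$. Since $n\le2^{s^{c_0}}$, the distinguisher has size $2^{O(s^{c_0})}$, a contradiction for small enough $c_0$. ∎

Theorem 1 follows. If $s\le n^{o(1)}$, apply Theorem 2 with $j\to\infty$. Otherwise $s\ge n^\alpha$ for some $\alpha>0$ and infinitely many $n$, and Theorem 4(1) applies at those lengths.

## 7 Conclusions & Future Directions

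Query-learning $\mathsf{AC}^0[p]$ in time $2^{n^{o(1)}}$ extends from a given product distribution to all unknown sources with $n^{o(1)}$ bits of memory. Under LPN, it extends to no larger memory bound. Exchanging the quantifiers in this range did not require a universal distributional inverter.

We have not located the threshold for *quasipolynomial* time. Theorem 3 reaches space $O(\log\log n)$, while Theorem 4 excludes space beyond $(\log n)^{O(1)}$. Is quasipolynomial time possible for polynomially many hidden states? Our algorithms also use the order in which the source emits its bits. Does the threshold survive when that order is unknown?
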